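# OPTIMAL RATES FOR CAUCHY PRODUCT FEATURES AT CORNER SINGULARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Products of Cauchy kernels approximate holomorphic solutions of linear PDEs rapidly. We determine their optimal rate when analytic data produce a corner singularity. We treat the heat equation on a $d$-dimensional space-time box, with zero boundary values and analytic initial data that violate a compatibility condition at a vertex. For $d=2$ we also treat simply supported plate and homogeneous Dirichlet Poisson problems on a rectangle, when the load is analytic and the solution is not analytic up to the corners. For each such solution, the best $L^2$ error with $N$ product features is $\exp(-\Theta(N^{1/(d+1)}))$. The lower bound allows poles fitted to the solution and coefficients of any size. A fixed dictionary of nested pole circles attains the rate. The best full tensor grid attains only $\exp(-\Theta(N^{1/(2d)}))$. Both lower bounds follow from an additivity principle for the numerical ranks of Hankel matrices at separated scales. The constants in the exponents are not determined.

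## 1 INTRODUCTION

The accuracy of a Cauchy feature model depends on how many poles it has and where they lie. Cauchy Feature Collocation (CFC; Anonymous, n.d.) uses features $\prod_j(\xi_j-x_j)^{-1}$ with poles on a tensor product of circles. For a target holomorphic on a sufficiently large polydisc, its Theorem 4.1 gives error $\exp(-cN^{1/d})$ with $N$ features. Its heat and plate benchmarks have entire solutions. With a uniform initial temperature or a uniform load, the same equations have corner singularities, and that theorem no longer applies.

There are three natural ways to respond. One can cluster poles along each axis, combine local dictionaries, or learn every pole. We find the optimal exponent for each, for singular heat, plate, and Poisson solutions on boxes with analytic data. Error $e^{-n}$ requires order $n^{2d}$ features from a full tensor grid. Nested local circles need order $n^{d+1}$, and learned poles can reduce this count by at most a constant factor. For the uniformly loaded plate, the two rates are $\exp(-\Theta(N^{1/4}))$ and $\exp(-\Theta(N^{1/3}))$.

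The main difficulty is the lower bound. Width and entropy arguments concern the hardest member of a class, and do not exclude a short representation of one given solution. Our bound holds for every singular solution individually. We show that each of order $n$ scales near the corner requires order $n^d$ features. We then show that these requirements add, although every feature has global support.

## 2 RELATED WORK

**Cauchy features for PDEs.** CFC fixes its poles and mentions local dictionaries as a possible extension. CauchyNet learns the poles of the same product features and has a universal approximation theorem (Zhang et al., 2025). Our lower bound covers both models. We know of no earlier matching bounds for freely placed product features at a corner singularity.

**Rational and hp approximation.** Newman (1964) proved matching root-exponential bounds for $|x|$. Lightning solvers attain root-exponential convergence for harmonic functions on convex polygons, using rational functions of $x_1+\mathrm ix_2$ (Gopal & Trefethen, 2019). The closest multivariate work is that of Boullé et al. (2024), who use tensor products of clustered poles. They prove a root-exponential bound for an edge singularity. For $\sqrt{x_1+x_2}$ they observe root-exponential convergence in the number of poles per axis, which corresponds to $\exp(-cN^{1/4})$. Huybrechs (2026) gives further tensor experiments. We prove that this order is optimal for grids and improve it to $\exp(-cN^{1/3})$ without the grid restriction.

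The exponent $1/(d+1)$ is familiar from upper bounds for hp finite elements at point singularities (Guo & Babuška, 1986; Feischl & Schwab, 2020). Huybrechs & Trefethen (2024) discuss the analogy with clustered poles. Our construction uses hp geometry and the idea of joining local polynomials by a rational partition of unity (DeVore & Yu, 1986).

**Hankel lower bounds.** Bounding rational approximation errors by Hankel singular values is classical (Adamyan et al., 1971). Andersson & Carlsson (2015) discuss multivariate versions of the underlying Kronecker theorem. Kapralov et al. (2025) use diagonal dominance to bound univariate Hankel ranks from below. Our additions are the sum over scales for multivariate $L^1$ approximation and the rank estimates for these PDE solutions.

## 3 NESTED CAUCHY DICTIONARIES

**Features and errors.** Let $\Omega=\prod_{j=1}^d[0,\ell_j]$. A *Cauchy sum* is

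$$g=\sum_{k=1}^{N}c_k\phi_{\xi_k},\qquad \phi_\xi(x)=\prod_{j=1}^d(\xi_j-x_j)^{-1},\qquad c_k\in\mathbb C,\quad \xi_{k,j}\in\mathbb C\setminus[0,\ell_j].$$

Write $N(g)$ for its number of terms and $m_j(g)$ for the number of distinct values of $\xi_{k,j}$. Define

$$E_N(u)=\inf_{N(g)\le N}\|u-g\|_{L^2(\Omega)},\qquad E_N^{\otimes}(u)=\inf_{m_1(g)\cdots m_d(g)\le N}\|u-g\|_{L^2(\Omega)}.$$

Thus $E_N^\otimes$ optimizes over all full tensor grids of size at most $N$. The real model $a_0+\operatorname{Re}g$ is a uniform limit of Cauchy sums with at most $2N(g)+1$ terms and $2m_j(g)+1$ poles in coordinate $j$. Taking real parts cannot increase the error for real $u$. The rates below therefore also hold for that model, with complex $c_k$.

**Equations and singular solutions.** We consider three kinds of target. Analytic data are real-analytic on a neighborhood of the relevant closed box.

- **(H)** Here $d\ge2$, $t=x_1$, and $\Omega=[0,\ell_1]\times Q$. The target is the bounded solution of $u_t=\Delta u$, with the Laplacian taken in space, zero values on $\partial Q$, and analytic initial data $u_0$. It is *singular* if $\partial^\gamma u_0\ne0$ at some vertex of $Q$, for some $\gamma$ with all entries even, possibly $\gamma=0$. Rescaling time covers any positive constant diffusivity.
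- **(P)** Here $d=2$ and $f$ is analytic. The target solves $\Delta^2u=f$ with $u=\Delta u=0$ on $\partial\Omega$, or $\Delta u=f$ with $u=0$ there. Boundary values are attained continuously. It is *singular* if it has no real-analytic extension to a neighborhood of $\Omega$.
- **(S)** Here $d=2$ and $u=\sqrt{x_1+x_2}$, which we also call singular.

**Circles as cutoffs.** Let $M$ be a positive multiple of four. The Butterworth cutoff

$$\sigma_{c,h}(x)=\frac1{1+((x-c)/h)^M}$$

has the simple nonreal poles $c+he^{2\pi\mathrm i(k+1/2)/M}$, which form a CFC circle of radius $h$. By partial fractions, the kernels with these poles span $\{p\,\sigma_{c,h}:\deg p<M\}$. A *window* on $[0,\ell]$ is one of the following pairs.

| Type | Cutoff | Interval |
|---|---|---|
| full | $\sigma_{0,2\ell}$ | $[0,\ell]$ |
| end$(h)$ | $\sigma_{0,h}$ | $[0,2h]$ |
| band$(h)$ | $\sigma_{0,h}-\sigma_{0,h/2}$ | $[h/4,2h]$ |
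| middle$(h)$ | $\sigma_{0,2\ell}-\sigma_{0,h}-\sigma_{\ell,h}$ | $[h/2,\ell-h/2]$ |

Ends and middles require $h\le\ell/4$. Ends and bands also have mirror images under $x\mapsto\ell-x$. A *cell* is a product of $d$ windows, with a product cutoff and a product box.

**Geometry and capacity.** For (H), let $\tau=2^{1-\nu}\ell_1$, $0\le\nu<M$, and $h=\sqrt{M\tau}$. Use band$(\tau)$ in time. In spatial coordinate $j$, use middle$(h)$ and both copies of end$(h)$ if $h\le\ell_j/4$, and the full window otherwise. Take all resulting products, for every $\nu$.

For (P) and (S), start with the nine products of ends and middles at $h=\min_j\ell_j/4$. At each corner, replace end$(h)\times$end$(h)$ by

$$\text{band}(h)\times\text{end}(h),\qquad \text{end}(h/2)\times\text{band}(h),\qquad \text{end}(h/2)\times\text{end}(h/2).$$

This preserves the sum of the cutoffs. Perform $M$ successive refinements and discard the four remaining corner cells.

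The dictionary $\mathcal N_M$ contains, for each cell, all features whose $j$th pole belongs to one of the at most three circles of its $j$th window. There are $O(M)$ cells. Hence $\mathcal N_M$ has $O(M^{d+1})$ features and $O(M^2)$ poles per coordinate. It does not depend on $f$ or $u_0$.

## 4 APPROXIMATION RATES AND LOWER BOUNDS

We state the rates first and then the two ingredients of the lower bound. Proofs are in Appendix A. Positive constants $c,C$ may depend on the target and the box, and may change between occurrences.

**Matching bounds.**

**Theorem 4.1** (Approximation by nested circles). *For every target in (H), (P), or (S), some $g\in\operatorname{span}\mathcal N_M$ satisfies $\|u-g\|_{L^2(\Omega)}\le Ce^{-cM}$.*

**Theorem 4.2** (Lower bound for arbitrary poles). *For every singular target in (H), (P), or (S), there are $c,C>0$ such that, for all large $n$ and every Cauchy sum $g$,*

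$$\|u-g\|_{L^1(\Omega)}\le e^{-Cn}\quad\Longrightarrow\quad N(g)\ge cn^{d+1}\quad\text{and}\quad m_j(g)\ge cn^2\ \ (1\le j\le d).$$

Since $\mathcal N_M$ lies in a tensor grid of size $O(M^{2d})$, the two theorems give both rates.

**Corollary 4.3** (Optimal exponents). *For every singular target in (H), (P), or (S), and all large $N$,*

$$e^{-CN^{1/(d+1)}}\le E_N(u)\le e^{-cN^{1/(d+1)}},\qquad e^{-CN^{1/(2d)}}\le E_N^\otimes(u)\le e^{-cN^{1/(2d)}}.$$

**Adding ranks across scales.** Let $r_\varepsilon(A)$ count the singular values of $A$ exceeding $\varepsilon$. For a germ $v=\sum_\alpha v_\alpha z^\alpha$, and with $\mathbf1=(1,\dots,1)$, set

$$H_n(v)=\big[v_{\alpha+\beta+\mathbf1}\big]_{\alpha,\beta\in\{0,\dots,n-1\}^d}.$$

Let $\mathbb D=\{z\in\mathbb C^d:\max_j|z_j|\le1/2\}$ and $u^s(z)=u(s_1(1+z_1),\dots,s_d(1+z_d))$. Given $K,c_0>0$, call $s$ an *$n$-site* if:

1. $e^{-Kn}\le s_j\le\ell_j/2$ for every $j$;
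2. $u^s$ extends holomorphically from $\mathbb D\cap\mathbb R^d$ to a neighborhood of $\mathbb D$, with $|u^s|\le e^{Kn}$ on $\mathbb D$;
3. $r_{e^{-Kn}}(H_n(u^s))\ge c_0n^d$.

**Proposition 4.4** (Additivity across scales). *Fix $u\in L^1(\Omega)$ and $K,c_0>0$. There are $\lambda\ge2$ and $c,C>0$ with the following property for all large $n$. If $s^1,\dots,s^J$ are $n$-sites with $s_j^{\nu+1}\le s_j^\nu/\lambda$ for all $j$ and $\nu<J$, then every Cauchy sum with $\|u-g\|_{L^1}\le e^{-Cn}$ satisfies*

$$N(g)\ge cJn^d,\qquad m_j(g)\ge cJn\quad(1\le j\le d).$$

No regularity of $u$ is needed between the sites. The poles of $g$ may be arbitrarily close to the coordinate intervals.

**The rank at one scale.** The next result supplies sites for the elliptic and parabolic problems.

**Proposition 4.5** (Large Hankel rank). *In either case below, $r_{e^{-Cn}}(H_n(v_n))\ge cn^d$ for all large $n$.*

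*(a) $d=2$, $\mu_1\mu_2\ne0$, and $v_n=\log(1-\mu_1z_1-\mu_2z_2)$ or $v_n=(1-\mu_1z_1-\mu_2z_2)^{1/2}$.*

*(b) $v_n=A_ne^{n\Phi}$, where $A_n,\Phi$ are holomorphic near $\mathbb D$, $A_n\to A$ uniformly on $\mathbb D$, $A(0)\ne0$, and $\partial_j\Phi(0)\ne0$ for every $j$.*

For the heat equation we apply (b) on the curve $|(x_2,\dots,x_d)|^2\asymp nt$, where the heat kernel has this exponential form.

## 5 HEAT AND PLATE EXAMPLES

**Heat equation.** Every nonzero polynomial $u_0$ gives a singular solution. In one variable, its last nonzero even derivative is affine and cannot vanish at both endpoints. Applying this in each coordinate proves the claim. In three space dimensions, error $\varepsilon$ therefore takes order $\log^5(1/\varepsilon)$ free features, against $\log^8(1/\varepsilon)$ for the best grid. The CFC benchmark $u_0=\sin x$ becomes singular after adding $\delta x(\pi-x)$, for any $\delta\ne0$.

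**Biharmonic plate.** An analytic function vanishing on both edges at a corner has zero Laplacian at that corner. Hence both problems in (P) are singular whenever $f$ is nonzero at a corner. A uniform load takes order $\log^3(1/\varepsilon)$ free features, or $\log^4(1/\varepsilon)$ grid features.

**Comparison with lightning approximation.** For $\Delta u=1$, the function $u-x_1^2/2$ is harmonic. Theorem 2.3 of Gopal & Trefethen (2019) approximates it within $O(e^{-c\sqrt N})$ by the real part of a degree-$N$ rational function of $x_1+\mathrm ix_2$. Corollary 4.3 shows that no choice of poles gives product features this rate for $u$.

**The singularity hypothesis.** For $d=2$ it is also necessary. Nonsingular targets in (H) or (P) satisfy $E_N(u)\le E_N^\otimes(u)\le Ce^{-cN^{2/5}}$ (Appendix A.6).

## 6 DISCUSSION AND CONCLUSION

For the singular solutions considered here, replacing one tensor grid by nested local grids improves the exponent from $1/(2d)$ to $1/(d+1)$. Learning the poles cannot improve it further. The lower bounds hold for any procedure that fits product features, but do not cover ridge activations or deep networks. The upper bound concerns the trial space, and we do not prove that a particular collocation scheme attains it stably. The optimal constants in the exponents remain open.

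## REFERENCES

V. M. Adamyan, D. Z. Arov, and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik*, 15:31–73, 1971.

F. Andersson and M. Carlsson. On the Kronecker and Carathéodory–Fejér theorems in several variables. arXiv:1506.05566, 2015.

Anonymous. Cauchy activations for direct solution of linear PDEs. Manuscript under review, n.d.

N. Boullé, A. Herremans, and D. Huybrechs. Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202, 2024.

R. A. DeVore and X. M. Yu. Multivariate rational approximation. *Trans. Amer. Math. Soc.*, 293:161–169, 1986.

M. Feischl and Ch. Schwab. Exponential convergence in $H^1$ of hp-FEM for Gevrey regularity with isotropic singularities. *Numer. Math.*, 144:323–346, 2020.

A. Gopal and L. N. Trefethen. Solving Laplace problems with corner singularities via rational functions. *SIAM J. Numer. Anal.*, 57:2074–2094, 2019.

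B. Guo and I. Babuška. The h-p version of the finite element method, Part 1. *Comput. Mech.*, 1:21–41, 1986.

D. Huybrechs. How different is rational approximation from piecewise polynomial approximation? arXiv:2608.11120, 2026.

D. Huybrechs and L. N. Trefethen. Sigmoid functions, multiscale resolution of singularities, and hp-mesh refinement. *SIAM Review*, 66:683–693, 2024.

M. Kapralov, C. Musco, and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.

D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

H.-K. Zhang, X. Li, S. Yang, and Z. Xia. CauchyNet: Compact and data-efficient learning using holomorphic activation functions. arXiv:2510.10195, 2025.

## A PROOFS

Matrix norms are spectral norms. We use the standard inequalities

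$$r_{\varepsilon+\varepsilon'}(A+B)\le r_\varepsilon(A)+r_{\varepsilon'}(B),\qquad r_{\|S\|\|T\|\varepsilon}(SAT)\le r_\varepsilon(A).$$

Deleting a row or column never increases $r_\varepsilon$ and lowers it by at most one. Rescaling the variables of $v$ by factors bounded above and away from zero multiplies $H_n(v)$ by diagonal matrices. These matrices and their inverses have norm $e^{O(n)}$.

### A.1 Representations of the solutions

**Lemma A.1** (Corner expansion). *In (P), $u$ is real-analytic at every point of $\Omega$ except possibly the corners. Near $0$, with $\zeta=x_1+\mathrm ix_2$,*

$$u=\operatorname{Im}\big[(a(\zeta)+\bar\zeta b(\zeta))\log\zeta\big]+R,\tag{1}$$

*where $a=O(\zeta^2)$ and $b=O(\zeta^3)$ are holomorphic at $0$, and $R$ is real-analytic at $0$.*

Expansions of this kind are classical. We include a proof of the convergent form needed here.

*Proof.* Suppose $v$ is continuous near the corner, and that $\Delta v$ and its two edge traces are analytic at $0$. Subtract an analytic particular solution, given by the Cauchy–Kovalevskaya theorem. The result is harmonic, with traces $\sum p_kx_1^k$ and $\sum q_kx_2^k$, where $p_0=q_0$. The degree-$k$ traces are matched by

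$$p_k\operatorname{Re}\zeta^k+(-1)^{(k-1)/2}q_k\operatorname{Im}\zeta^k\qquad(k\text{ odd}),$$

$$p_k\operatorname{Re}\zeta^k+\tfrac2\pi\big((-1)^{k/2}q_k-p_k\big)\operatorname{Im}(\zeta^k\log\zeta)\qquad(k\text{ even}).$$

The sum converges near $0$. What remains is harmonic and vanishes on both edges, so two odd reflections extend it to a disc. Thus $v=\operatorname{Im}(a_v\log\zeta)+\text{analytic}$, where $a_v$ is even, has real coefficients, and vanishes at $0$. This proves the Poisson case, with $b=0$.

For the plate, take $v=\Delta u$ and define $b$ by $4b'=a_v$, $b(0)=0$. Then

$$\Delta\operatorname{Im}(\bar\zeta b\log\zeta)=\operatorname{Im}(a_v\log\zeta)+4\operatorname{Im}(b/\zeta).$$

Since $b$ is odd with real coefficients, $\bar\zeta b$ is real on both axes. Hence $u-\operatorname{Im}(\bar\zeta b\log\zeta)$ has analytic Laplacian and analytic traces, and the first step gives (1). At other boundary points, subtract a particular solution and a harmonic extension of the trace, then reflect once. Interior analyticity is standard. □

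In (H), write $x'=(x_2,\dots,x_d)$. Let $\tilde u_0$ be the extension of $u_0$ that is odd and $2\ell_j$-periodic in each $x_j$. For all $t>0$,

$$u=G_t*\tilde u_0,\qquad G_t(x')=(4\pi t)^{-(d-1)/2}\exp\Big(-\sum_{j\ge2}x_j^2/4t\Big).$$

For $|\arg t|\le\pi/4$ and complex $x'$, expanding the real part of the exponent gives

$$|G_t(x')|\le C|t|^{-(d-1)/2}\exp\frac{-c|\operatorname{Re}x'|^2+C|\operatorname{Im}x'|^2}{|t|}.\tag{2}$$

### A.2 Proof of approximation by nested circles

*Proof of Theorem 4.1.* For a box $I=\prod I_j$ and $0<\epsilon\le1$, let $I^\epsilon$ be the product of the complex neighborhoods of $I_j$ of radii $\epsilon|I_j|$. If $F$ is holomorphic and $|F|\le B$ on $I^\epsilon$, some polynomial of degree at most $k$ in each variable approximates it on $I$ within

$$C_\epsilon Be^{-\epsilon k}.\tag{3}$$

Indeed, $I^\epsilon$ contains the Bernstein polyellipse of parameter $e^\epsilon$. Bernstein's bound in each variable shows that the Chebyshev coefficients are at most $2^dBe^{-\epsilon|\alpha|}$ (Trefethen, 2013, Theorem 8.1).

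**Local polynomials.** We claim that on each cell box $I$, a polynomial $p$ of coordinate degree at most $M/4$ satisfies $|u-p|\le Ce^{-cM}$, uniformly over the cells.

In (P) and (S), the boxes at each corner are dilates of two fixed boxes avoiding that corner. By (1), or the formula in (S), $u$ is holomorphic and uniformly bounded on $I^\epsilon$ at all small scales, for one small $\epsilon$. The finitely many other boxes contain no corner. Thus (3) proves the claim.

In (H), consider a cell with parameters $\tau$ and $h=\sqrt{M\tau}$. In

$$u(t,x')=\int G_t(y)\tilde u_0(x'-y)\,dy,$$

restrict to $|y_j|\le h/2$ in every coordinate with a middle window, and call the result $U$. Since $t\le2\tau$ on $I$, the Gaussian tail gives $|u-U|\le Ce^{-cM}$ there.

In a middle coordinate, $x_j-y_j\in[0,\ell_j]$, so we continue $U$ holomorphically through $u_0$. In every other spatial coordinate, substitute $y_j\mapsto x_j-y_j$ and continue through the kernel. In those coordinates $|I_j|\le Ch$, so $|\operatorname{Im}x_j|^2/|t|\le C\epsilon^2M$ on $I^\epsilon$. For small $\epsilon$, (2) therefore gives $|U|\le Ce^{C\epsilon^2M}$ on $I^\epsilon$. The error in (3) is at most $C_\epsilon e^{C\epsilon^2M-\epsilon M/4}$. A small fixed $\epsilon$ proves the claim.

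**Joining the polynomials.** For a window $(\chi_j,I_j)$, put $\rho_j(x)=1+\operatorname{dist}(x,I_j)/|I_j|$. Then $|\chi_j|\le2$, and

$$|\chi_j(x)|\,(4\rho_j(x))^{M/4}\le2\cdot2^{-M/4}\qquad(x\in[0,\ell_j]\setminus I_j).\tag{4}$$

For an end or band of radius $h$ and $x>2h$, this follows from $|\chi_j|\le(x/h)^{-M}$ and $\rho_j\le x/h$. Mirror images are treated identically. In all remaining cases, $|\chi_j|\le2\cdot2^{-M}$ and $\rho_j\le2$.

By Chebyshev's growth inequality, a polynomial of degree at most $M/4$ bounded by $1$ on $I_j$ is bounded by $(4\rho_j)^{M/4}$ outside it. Apply this and (4) in each coordinate where $x_j\notin I_j$. Since $u$ is bounded, the cell cutoff $\chi$ satisfies $|\chi(u-p)|\le Ce^{-cM}$ on all of $\Omega$.

The cell cutoffs sum to $\prod_j\sigma_{0,2\ell_j}$ minus at most four bounded terms, each containing an end cutoff of radius $O(2^{-M})$. Hence $\|1-\sum\chi\|_{L^2}\le C2^{-M/2}$. The function $g=\sum\chi p$ lies in $\operatorname{span}\mathcal N_M$ by partial fractions. Summing the $O(M)$ errors proves the theorem. □

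### A.3 Proof of additivity across scales

*Proof of Proposition 4.4.* By symmetry it suffices to bound $N(g)$ and $m_1(g)$. Since $\lambda\ge2$, condition 1 gives $J=O(n)$.

**Step 1: a functional that evaluates at poles.** Let $F_j$ be holomorphic off $[0,\ell_j]$, vanish at infinity, and have continuous limits on the real axis from above and below. Cauchy's formula gives

$$F_j(\xi)=\int_0^{\ell_j}\frac{[F_j](x)}{\xi-x}\,dx,\qquad [F_j](x)=\frac{F_j(x-\mathrm i0)-F_j(x+\mathrm i0)}{2\pi\mathrm i}.$$

For $F(\xi)=\prod_jF_j(\xi_j)$, define $\Lambda_g(F)=\int_\Omega g(x)\prod_j[F_j](x_j)\,dx$. Then

$$\Lambda_{\phi_\xi}(F)=F(\xi),\qquad |\Lambda_g(F)|\le\|g\|_{L^1}\sup|F|.\tag{5}$$

Let $w(z)$ be the solution of $z=(w+w^{-1})/10$ with $|w|<1$, defined off $[-1/5,1/5]$. Put $w_j^\nu(\xi_j)=w(\xi_j/s_j^\nu-1)$. This function jumps only on the slit $s_j^\nu[4/5,6/5]$. Any polynomial in $w_j^1,\dots,w_j^J$ without constant term is an admissible $F_j$.

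**Step 2: one site.** Fix $s=s^\nu$. Let $\Gamma$ be the counterclockwise ellipse $|w(z)|=1/4$, which lies in $|z|<1/2$. For $\gamma\ge\mathbf1$, set

$$b_\gamma=(2\pi\mathrm i)^{-d}\int_{\Gamma^d}u^s(z)\prod_jw(z_j)^{\gamma_j}\,dz,\qquad |b_\gamma|\le e^{Kn}4^{-|\gamma|}.$$

Collapsing the contours to the slits gives

$$\Lambda_u\Big(\prod_j(w_j^\nu)^{\gamma_j}\Big)=s_1\cdots s_d\,b_\gamma.$$

The function $z^{-1}=10w/(1+w^2)$ is bounded by $7$ on $|w|\le1/2$. Thus, for $\alpha\in\{0,\dots,n-1\}^d$,

$$z^{-\alpha-\mathbf1}=\sum_{\gamma\ge\mathbf1}T_{\alpha\gamma}\prod_jw(z_j)^{\gamma_j},\qquad |T_{\alpha\gamma}|\le7^{dn}2^{|\gamma|}.$$

Cauchy's coefficient formula yields

$$H_n(u^s)_{\alpha\beta}=\sum_{\gamma,\gamma'\ge\mathbf1}T_{\alpha\gamma}\,b_{\gamma+\gamma'}\,T_{\beta\gamma'}.$$

The terms in which some entry of $\gamma$ or $\gamma'$ exceeds $L$ total at most $2d\,e^{Kn}7^{2dn}2^{-L}$. Take $L$ to be a large fixed integer multiple of $n$, so that the omitted matrix has norm at most $e^{-Kn}/2$. The truncated $T$ has norm $e^{O(n)}$. Conditions 1 and 3 now give

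$$r_\varepsilon\Big(s_1\cdots s_d\,[b_{\gamma+\gamma'}]_{\gamma,\gamma'\in\{1,\dots,L\}^d}\Big)\ge c_0n^d,\qquad \varepsilon=e^{-K_1n},\tag{6}$$

where $K_1$ depends only on $K$ and $d$.

**Step 3: localization.** Fix $\theta>0$ so that $q=\lfloor\theta n\rfloor$ satisfies $2q\le L$ and $4qL^{d-1}\le c_0n^d/2$. Put $w_*=w(-1)\in(-1,0)$. For large $n$, the polynomials of degree at most $L$ divisible by $w^q(w-w_*)^q$ form a subspace of $\operatorname{span}(w,\dots,w^L)$ of codimension at most $2q$. Let $\{e_a\}$ be a basis that is orthonormal in the coefficient norm. The maximum principle gives

$$|e_a(w)|\le\sqrt L\,|\omega(w)|^q\quad(|w|\le1),\qquad \omega(w)=w\,\frac{w-w_*}{1-w_*w}.\tag{7}$$

Fix $\eta\in(0,1)$ with $\eta^q\le\varepsilon e^{-n}$ for large $n$. Observe that $\omega(w(y-1))\to0$ both as $y\to0$ and as $y\to\infty$. We can therefore fix $\lambda\ge2$, independently of $n$, so that

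$$|\omega(w_1^\nu)|\le\eta\quad\text{on the slit of }w_1^{\nu'}\quad(\nu'\ne\nu).\tag{8}$$

**Step 4: two matrices.** For $\mu,\mu'\in\{1,\dots,L\}^{d-1}$, indexed by $j\ge2$, define

$$\mathsf A(g)_{(\nu,a,\mu),(\nu',a',\mu')}=\Lambda_g\Big(e_a(w_1^\nu)\,e_{a'}(w_1^{\nu'})\prod_{j\ge2}(w_j^\nu)^{\mu_j}(w_j^{\nu'})^{\mu'_j}\Big),$$

$$\mathsf B(g)_{(\nu,a,\mu,\mu'),(\nu',a')}=\Lambda_g\Big(e_a(w_1^\nu)\,e_{a'}(w_1^{\nu'})\prod_{j\ge2}(w_j^\nu)^{\mu_j+\mu'_j}\Big).$$

By (5), $\mathsf A(\phi_\xi)$ has rank at most one. Every row of $\mathsf B(\phi_\xi)$ is a multiple of the vector $(e_{a'}(w_1^{\nu'}(\xi_1)))_{\nu',a'}$, which depends only on $\xi_1$. Consequently,

$$\operatorname{rank}\mathsf A(g)\le N(g),\qquad \operatorname{rank}\mathsf B(g)\le m_1(g).\tag{9}$$

A diagonal block $\nu=\nu'$ of $\mathsf A(u)$ arises from the matrix in (6) by unitary changes of basis, followed by deletion of at most $2qL^{d-1}$ rows and as many columns. Hence

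$$r_\varepsilon(\mathsf A(u)_{\nu\nu})\ge c_0n^d/2.$$

For each of the $L^{d-1}$ values of $\mu'$, the corresponding columns of this block form a submatrix of $\mathsf B(u)_{\nu\nu}$. Subadditivity gives

$$r_{\varepsilon/L^{d-1}}(\mathsf B(u)_{\nu\nu})\ge\frac{c_0n^d}{2L^{d-1}}\ge cn.$$

For $\nu\ne\nu'$, the jump of $e_a(w_1^\nu)e_{a'}(w_1^{\nu'})$ is supported on two slits. By (7) and (8), on each slit one factor is at most $\sqrt L\eta^q$ and the other is at most $\sqrt L$. Every entry outside the diagonal blocks of $\mathsf A(u)$ or $\mathsf B(u)$ is therefore at most $L\varepsilon e^{-n}\|u\|_{L^1}$.

Suppose $\|u-g\|_{L^1}\le\varepsilon e^{-n}$. By (5), replacing $u$ with $g$ changes each entry by at most $L\varepsilon e^{-n}$. Both matrices have dimensions polynomial in $n$. For large $n$, $\mathsf A(g)$ and $\mathsf B(g)$ are thus within $\varepsilon/L^{d-1}$ of the block-diagonal parts of $\mathsf A(u)$ and $\mathsf B(u)$. Their ranks are at least $Jc_0n^d/2$ and $cJn$, respectively. Now apply (9). □

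### A.4 Proof of the Hankel rank estimates

*Proof of Proposition 4.5(a).* Rescale so that $\mu_1=\mu_2=1$. Let $\gamma=0$ for the logarithm and $\gamma=1/2$ for the square root. For $a,b\ge1$, the coefficient of $z_1^az_2^b$ is a fixed nonzero multiple of

$$\frac{\Gamma(\gamma+1)\Gamma(a+b-\gamma)}{a!\,b!}=\frac1\pi\int_{|w-1|<1}w^{a-1}\bar w^{b-1}\big(2\operatorname{Re}(1/w)-1\big)^\gamma\,dA(w).$$

To verify this identity, write $w=re^{\mathrm i\vartheta}$ with $r<2\cos\vartheta$. The radial integral equals $(2\cos\vartheta)^{a+b}\Gamma(\gamma+1)\Gamma(a+b-\gamma)/(a+b)!$. The binomial theorem gives

$$\frac1\pi\int_{-\pi/2}^{\pi/2}(2\cos\vartheta)^{a+b}e^{\mathrm i(a-b)\vartheta}d\vartheta=\binom{a+b}a.$$

After the column permutation $(\beta_1,\beta_2)\mapsto(\beta_2,\beta_1)$, the matrix $H_n$ is therefore a fixed multiple of the weighted Gram matrix of the monomials $w^{\alpha_1}\bar w^{\alpha_2}$.

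The weight is bounded below on a closed square $S$ inside the disc. Let

$$p(x,y)=\sum_\alpha c_\alpha(x+\mathrm iy)^{\alpha_1}(x-\mathrm iy)^{\alpha_2},$$

which has degree less than $2n$. Expansion in Legendre polynomials on $S$ shows that $|p|\le C^n\|p\|_{L^2(S)}$ on any fixed compact subset of $\mathbb C^2$. On the torus $|x+\mathrm iy|=|x-\mathrm iy|=1$, Parseval's identity then gives $\|(c_\alpha)\|_2\le C^n\|p\|_{L^2(S)}$. All $n^2$ singular values of $H_n$ thus exceed $e^{-Cn}$. □

*Proof of Proposition 4.5(b).* We first treat a pure exponential and then reduce to it with a polynomial multiplier.

Let $X=[m^{a+b+1}/(a+b+1)!]_{0\le a,b<m}$ and $y=Xc$. Define

$$P(s)=\sum_{k=0}^{m-1}c_{m-1-k}\,m^{-k}\,s(s-1)\cdots(s-k+1).$$

Then $y_a=m^sP(s)/s!$ at $s=m+a$. Hence $|P(s)|\le4^m\|y\|_\infty$ for $s=m,\dots,2m-1$. With $\nabla$ denoting the forward difference, Newton's formula is

$$P(s)=\sum_{k<m}\binom{s-m}k\nabla^kP(m).$$

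For $s=0,\dots,m-1$, its binomial coefficients have modulus at most $4^m$, so $|P(s)|\le C^m\|y\|_\infty$. Since $c_{m-1-k}=m^k\nabla^kP(0)/k!$ and $m^k/k!\le e^m$, we obtain $\|X^{-1}\|\le C^m$.

We may assume $\Phi(0)=0$. Let $\Phi_1$ be its linear part. Up to diagonal scalings, $H_m(e^{m\Phi_1})$ is the $d$-fold Kronecker power of $X$. Its least singular value is therefore at least $e^{-C_0m}$.

Fix a small $\delta>0$, to be chosen below, and set

$$m=\lfloor\delta n\rfloor,\qquad R=\delta^{-1/2},\qquad V(y)=v_n(my/n),\qquad W=e^{m\Phi_1}/V.$$

On the polydisc of radius $R$, the point $z=my/n$ satisfies $\max_j|z_j|\le\sqrt\delta$ and

$$n|\Phi(z)-\Phi_1(z)|\le Cn(m/n)^2R^2\le Cm.$$

For small $\delta$ and large $n$, also $|A_n(z)|\ge|A(0)|/2$ there. Thus $W$ is holomorphic with $|W|\le e^{C_1m}$ on that polydisc, and $|V|\le e^{C_1m}$ on the unit polydisc. The constant $C_1$ is independent of $\delta$.

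Let $p$ collect the Taylor terms of $W$ of total degree less than $m/2$. On the unit polydisc, the homogeneous part of degree $k$ is at most $e^{C_1m}R^{-k}$. For $R\ge2$ this gives

$$|p|\le2e^{C_1m},\qquad |pV-e^{m\Phi_1}|\le2e^{2C_1m}R^{-m/2}.$$

Choose $\delta$ so small that $R^{1/2}\ge e^{2C_1+C_0+1}$. By Cauchy's estimates, the least singular value of $H_m(pV)$ is at least $e^{-C_0m}/2$ for large $n$.

Keep the $\lfloor m/2\rfloor^d$ rows with every $\alpha_j\ge m/2$. All singular values of this submatrix obey the same lower bound. In these rows,

$$(pV)_{\alpha+\beta+\mathbf1}=\sum_\gamma p_\gamma V_{(\alpha-\gamma)+\beta+\mathbf1},$$

and every $\alpha-\gamma$ is a valid row index. The submatrix therefore equals $T\,H_m(V)$ with $\|T\|\le2m^de^{C_1m}$. It follows that $r_{e^{-Cm}}(H_m(V))\ge\lfloor m/2\rfloor^d$. Undo the scaling by $m/n\in[\delta/2,\delta]$, and note that $H_m(v_n)$ is a submatrix of $H_n(v_n)$. □

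### A.5 Proof of the lower bound for arbitrary poles

*Proof of Theorem 4.2.* Coordinate reflections preserve Cauchy sums, so we place the singular corner at $0$.

**Differentiation.** For each fixed constant-coefficient differential operator $\mathcal D$,

$$r_{Cn^C\varepsilon}(H_n(\mathcal Dv))\le C\,r_\varepsilon(H_n(v))+Cn^{d-1}.\tag{10}$$

Indeed, $H_n(\partial_jv)=ZH'+H'Z$, where $Z=\operatorname{diag}(\alpha_j+1)$ and $H'$ is $H_n(v)$ with its row index $\alpha_j$ increased by one. All but $n^{d-1}$ rows of $H'$ form a submatrix of $H_n(v)$, and $\|Z\|=n$. Iteration and subadditivity give (10).

**A criterion.** For large $n$ and $0<\tau\le e^{-n}$, we will choose $s=(\tau,\tau)$ or $s=(\tau,\sqrt{n\tau}\,b)$, with $b$ a fixed positive vector. We will show that $u^s$ is holomorphic near $\mathbb D$ and that

$$\sup_{\mathbb D}|u^s|\le e^{C_2n},\qquad \|H_n(\mathcal Du^s)-\tau^\kappa H_n(v_n)\|\le\tau^{\kappa+1/2}e^{C_2n}.\tag{11}$$

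Here $\mathcal D$ and $\kappa\ge0$ are fixed, $v_n$ is independent of $\tau$, and $r_{e^{-C_2n}}(H_n(v_n))\ge cn^d$.

This suffices. Put $C_3=4C_2+2$. For $e^{-2C_3n}\le\tau\le e^{-C_3n}$, the error in (11) is at most $\tau^\kappa e^{-C_2n}/2$. Thus $H_n(\mathcal Du^s)$ has at least $cn^d$ singular values above this threshold. By (10), all these points $s$ are $n$-sites, with common constants $K,c_0$.

Now take $\lambda$ from Proposition 4.4 and choose

$$\tau_\nu=\lambda^{-2\nu}e^{-C_3n},\qquad 1\le\nu\le J=\Big\lfloor\frac{C_3n}{2\log\lambda}\Big\rfloor.$$

The sites are separated by at least $\lambda$ in every coordinate, and $J\ge cn$. Proposition 4.4 gives the theorem.

It remains to verify (11). We use Cauchy's estimate $\|H_n(\mathcal DF)\|\le e^{Cn}\sup_{\mathbb D}|F|$.

**Case (S).** With $s=(\tau,\tau)$, we have $u^s=\sqrt{2\tau}\,(1+(z_1+z_2)/2)^{1/2}$. Take $\mathcal D$ to be the identity and $\kappa=1/2$, and use Proposition 4.5(a).

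**Case (P).** At a singular corner, $a+\bar\zeta b$ in (1) is not identically zero. Its lowest homogeneous part is

$$P=\alpha\zeta^k+\beta\bar\zeta\zeta^{k-1},$$

where $k\ge2$, and $k\ge4$ if $\beta\ne0$. Take $s=(\tau,\tau)$. Now regard

$$\zeta=1+z_1+\mathrm i(1+z_2),\qquad \bar\zeta=1+z_1-\mathrm i(1+z_2)$$

as independent holomorphic coordinates. Neither vanishes on $\mathbb D$. With $\bar P=\bar\alpha\bar\zeta^k+\bar\beta\zeta\bar\zeta^{k-1}$, equation (1) gives, uniformly on $\mathbb D$,

$$u^s=\frac{\tau^k}{2\mathrm i}\big(P\log\zeta-\bar P\log\bar\zeta\big)+p_\tau+O(\tau^{k+1}|\log\tau|),$$

where $p_\tau$ is a polynomial of degree at most $k$, bounded on $\mathbb D$ uniformly in $\tau$.

Take $\mathcal D=\partial_\zeta^{k-1}\partial_{\bar\zeta}$ if $\beta\ne0$, and $\mathcal D=\partial_\zeta^k$ otherwise. This operator annihilates $\bar P\log\bar\zeta$ and sends $p_\tau$ to a constant. It sends $P\log\zeta$ to a nonzero multiple of $\log\zeta$ plus a constant. Constants do not enter $H_n$. Thus (11) holds with $\kappa=k$ and $v_n$ a nonzero multiple of $\log(1+(z_1+\mathrm iz_2)/(1+\mathrm i))$. Proposition 4.5(a) applies.

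**Case (H).** Put $D=d-1$, and let $a_\gamma$ be the Taylor coefficients of $u_0$ at $0$. Let $k$ be the least $|\gamma|$ such that all entries of $\gamma$ are even and $a_\gamma\ne0$. Almost everywhere on $\mathbb R^D$,

$$\tilde u_0(y)=P(y)+R(y),\qquad P(y)=\sum_{|\gamma|\le k}a_\gamma\prod_j\operatorname{sgn}(y_j)|y_j|^{\gamma_j},\qquad |R(y)|\le C|y|^{k+1}.$$

Near $0$ the bound is Taylor's theorem. Elsewhere it follows from the boundedness of $\tilde u_0$.

For $0\le l\le k$, the distributional derivative $\partial^{k+1}(\operatorname{sgn}(y)|y|^l)$ is zero if $l$ is odd, and is $2\,l!\,\delta^{(k-l)}$ if $l$ is even. Consequently,

$$\Big(\prod_{j\ge2}\partial_{x_j}^{k+1}\Big)(G_t*P)=\Pi(\partial_{x'})G_t,\qquad \Pi(y)=2^D\sum_{\substack{|\gamma|=k\\ \gamma_j\text{ all even}}}\gamma!\,a_\gamma\,y^{k\mathbf1-\gamma}.$$

The polynomial $\Pi$ is nonzero and homogeneous of degree $k(D-1)$. Choose $b\in(0,\infty)^D$ with $\Pi(b)\ne0$. Set $s=(\tau,\sqrt{n\tau}\,b)$ and $\mathcal D=\prod_{j\ge2}\partial_{z_j}^{k+1}$. By (2), the functions $u^s$ and $(G_t*R)^s$ are holomorphic near $\mathbb D$, and on $\mathbb D$,

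$$|u^s|\le e^{Cn},\qquad |(G_t*R)^s|\le\tau^{(k+1)/2}e^{Cn}.$$

Write $T=1+z_1$ and $X_j=b_j(1+z_j)$. Parabolic scaling gives $\mathcal D(G_t*P)^s=\tau^{k/2}v_n$, where

$$v_n=n^{D(k+1)/2}\Big(\prod_jb_j^{k+1}\Big)\big(\Pi(\partial)G_T\big)(\sqrt nX).$$

The power of $\tau$ is $[D(k+1)-D-k(D-1)]/2=k/2$.

The quotient $(\Pi(\partial)G_T)(Y)/G_T(Y)$ is a polynomial in $Y$ with leading homogeneous part $\Pi(-Y/2T)$. Hence $v_n$ is a fixed positive power of $n$ times $A_ne^{n\Phi}$, where

$$\Phi=-\frac{\sum_jX_j^2}{4T},\qquad A_n\to\Big(\prod_jb_j^{k+1}\Big)(4\pi T)^{-D/2}\,\Pi(-X/2T)$$

uniformly on $\mathbb D$. The limit is nonzero at $0$. Moreover, $\partial_1\Phi(0)=|b|^2/4$ and $\partial_j\Phi(0)=-b_j^2/2$ for $j\ge2$. Proposition 4.5(b) applies, and (11) holds with $\kappa=k/2$. □

### A.6 Proof of the bound for nonsingular targets when $d=2$

*Proof.* In (P), apply (3) on $\Omega$ and multiply the polynomial by the two full cutoffs. This gives error $Ce^{-cM}$ on a grid of $M^2$ features, which is stronger than required.

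In (H), all even derivatives of $u_0$ vanish at both endpoints. Its odd periodic extension is therefore analytic, and its sine coefficients decay geometrically. The first $n$ modes of the solution approximate $u$ within $Ce^{-cn}$.

Their sum is bounded by $e^{Cn}$ on the product of Bernstein ellipses with parameters $e^{1/\sqrt n}$ in time and $2$ in space, because $\operatorname{Re}t\ge-C/n$ there. The Chebyshev coefficient bound gives a polynomial of bidegree $(O(n^{3/2}),O(n))$ with error $Ce^{-cn}$. Multiply it by full cutoffs whose node counts exceed these degrees and have the same orders. The result lies in the span of a tensor grid with $O(n^{5/2})$ features. □
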